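\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Minimum-Energy Flip-Angle Control of Inhomogeneous Ensembles with Free Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the radio-frequency (rf) field is perfectly calibrated, inverse scattering gives the least energy with which a pulse can produce a prescribed flip angle at each frequency of a spin ensemble. We ask how much more energy is needed to produce the same flip angles for every rf amplitude in an interval. We prove that if the duration is free, and the error is maximized over the amplitude and averaged over the frequency, then nothing is needed beyond what the most weakly driven spins require on their own. As the error tends to zero, the least energy for a longitudinal profile $m$ on the band $[-B,B]$, with rf scalings in $[1-\delta,1+\delta]$, converges to $\frac{2}{\pi(1-\delta)^2}\int_{-B}^B\log\frac{2}{1+m(\omega)}\,d\omega$. The transverse phase is not prescribed. The construction uses Bloch--Siegert shifts of vanishing cost to divert the surplus drive of the stronger spins to an arbitrarily small set of frequencies. We also show that long pulses are unavoidable: for a constant nonzero flip angle and bounded energy, the duration must grow at least like a power of the inverse error.
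\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} spins in a magnetic resonance sample differ in two basic ways. They precess at different frequencies, and they feel the applied rf field with different strengths. One open-loop pulse must serve all of them, and the energy of that pulse is limited by the heating of the sample. It is therefore useful to know how much energy each kind of inhomogeneity costs.

Both kinds can be compensated. Composite and adiabatic pulses do so in practice \cite{levitt,garwood}, and Li and Khaneja showed that any accuracy can be reached \cite{likhaneja}. Ruths and Li \cite{ruthsli} then placed the two dispersions in a single optimal control problem, whose objective weighs the final longitudinal magnetization against the pulse energy, and computed solutions with a multidimensional pseudospectral method. Their objective suggests a question that a finite computation cannot settle. If the longitudinal magnetization is required to become exactly independent of the rf scaling, does the energy stay bounded, and if so, what is its limit?

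Exact answers are available for a single rf amplitude. In that case pulse design is an inverse scattering problem \cite{rourke}, and the minimum energy is a logarithmic integral of the profile, as shown by Epstein \cite{epstein}; see \cite{magland,almtw} for discrete versions. For several amplitudes, the trade-off between energy and robustness has been mapped numerically \cite{kobzar}, and energy-optimal pulses that cancel finitely many orders of an error, or that serve finitely many spins, have been obtained from the maximum principle \cite{vandamme}. We know of no earlier result that decides whether the energy of a broadband $\pi/2$ pulse can remain bounded as its sensitivity over an interval of rf amplitudes is reduced to zero.

In this article we determine the limiting energy for every flip-angle profile, when the duration and the transverse phase are free and the error is averaged over frequency. It equals the single-amplitude minimum for the weakest field in the ensemble. The closest precedent for the proof comes from harmonic analysis. Muscalu, Tao, and Thiele \cite{mtt} observed that a chirp of bounded energy accumulates a logarithmically large phase, and deduced that the scattering map is not analytic on $L^2$. Related phase growth appears in recent work of Denisov \cite{denisov}. We turn this divergence into an additional control that has negligible cost.

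Section \ref{sec:theory} formulates the problem and Section \ref{sec:examples} evaluates the answer in three cases. Section \ref{sec:comp} builds the pulses. Section \ref{sec:main} proves the energy formula, together with a lower bound on the duration which shows that the limit cannot be reached on a fixed horizon.

\section{Motivation \& Theory}\label{sec:theory}

\subsection{The Energy of Compensation}

We use the dimensionless Bloch ensemble of \cite{ruthsli},
\begin{equation}\label{eq:bloch}
\frac{d}{dt}M(t,\omega,\epsilon)=\big[\omega\Omega_z+\epsilon u(t)\Omega_y+\epsilon v(t)\Omega_x\big]M(t,\omega,\epsilon),\qquad M(0,\omega,\epsilon)=(0\ 0\ 1)'.
\end{equation}
Here $\Omega_x,\Omega_y,\Omega_z$ generate the rotations about the coordinate axes, $\omega\in[-B,B]$, and $\epsilon\in[1-\delta,1+\delta]$, with $B>0$ and $0<\delta<1$. A \emph{pulse} is a pair of real functions $u,v\in L^2[0,T]$. A \emph{profile} is a measurable function $m:[-B,B]\to[-1,1]$, the cosine of the desired flip angle. The energy and error of a pulse are
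\[
E=\int_0^T(u^2+v^2)\,dt,\qquad
\err=\frac1{2B}\int_{-B}^B\ \max_{|\epsilon-1|\le\delta}\big|M_z(T,\omega,\epsilon)-m(\omega)\big|\,d\omega .
\]

\begin{problem}[Minimum-Energy Compensation]\label{prob:main}
Given a profile $m$, an amplitude bound $A>0$, and a tolerance $\eta>0$, find
\begin{align*}
E_\eta(m)=\inf_{T,u,v}\ \ & E,\\
\text{s.t.}\ \ & \text{the dynamics (\ref{eq:bloch})},\quad \err\le\eta,\\
& \sqrt{u^2(t)+v^2(t)}\le A,\quad t\in[0,T].
\end{align*}
\end{problem}

We will show that, as $\eta\to0$, this value converges to
\begin{equation}\label{eq:Estar}
E_*(m)=\frac{2}{\pi(1-\delta)^2}\int_{-B}^B\log\frac{2}{1+m(\omega)}\,d\omega .
\end{equation}
The quantity (\ref{eq:Estar}) is the known minimum for the spins with $\epsilon=1-\delta$ alone \cite{epstein}. The difficulty lies in the upper bound. The pulse must be asymptotically optimal for those spins, and yet must not turn any of the more strongly driven spins further.

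\subsection{Spinor Propagators}

For $w\in\mathbb C$ and $\alpha\in\R$ let
\[
X(w)=\begin{pmatrix}0&-\bar w\\ w&0\end{pmatrix},\qquad R(w)=e^{X(w)},\qquad D(\alpha)=\begin{pmatrix}e^{-i\alpha/2}&0\\0&e^{i\alpha/2}\end{pmatrix}.
\]
These satisfy
\begin{equation}\label{eq:commute}
R(w)D(\alpha)=D(\alpha)R(e^{-i\alpha}w).
\end{equation}
For $g\in L^1(\R)$, let $U[g]\in SU(2)$ be the value at $+\infty$ of the solution of $\dot U=X(g(t))U$, $U(-\infty)=I$. The first column $(a,b)'$ of this solution obeys $\dot a=-\bar g b$ and $\dot b=ga$. For $U\in SU(2)$ put $\bb(U)=|U_{21}|$. With $q=(u-iv)/2$, extended by zero, we have (Appendix \ref{apdx:spinor})
\begin{equation}\label{eq:spinor}
M_z(T,\omega,\epsilon)=1-2\,\bb\big(U[\epsilon q e^{-i\omega t}]\big)^2,\qquad E=4\|q\|_2^2 .
\end{equation}

The matrix $U[g]$ is unchanged when $g(t)$ is replaced by $\ell g(\ell(t-t_0))$ with $\ell>0$. The number $\bb(U[g])$ is unchanged when $g$ is multiplied by a unimodular constant. Moreover $\bb(UV)\le\bb(U)+\bb(V)$ and $\bb(V^{-1})=\bb(V)$, so
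\begin{equation}\label{eq:triangle}
|\bb(UV)-\bb(U)|\le\bb(V),\qquad|\bb(VU)-\bb(U)|\le\bb(V).
\end{equation}
Matrix norms are operator norms, so errors add in a product of unitary matrices. We write $\br x=1+|x|$ and $\hat\psi(x)=\int\psi(t)e^{-ixt}dt$. The circle $\T=\R/2\pi\Z$ and its powers carry their uniform probability measures.

\section{Examples}\label{sec:examples}

The following consequences of Theorem \ref{thm:energy} indicate its scope. Numerical values use $B=1$ and $\delta=0.1$, the parameters of the inversion example in \cite{ruthsli}.

\subsection{Robust Saturation}

For $m=0$ the magnetization is to be brought to the equator, and
\[
E_*=\frac{4B\log2}{\pi(1-\delta)^2}\approx1.09 .
\]
It is instructive to compare a slow linear chirp across the band, for which the Landau--Zener formula \cite{zener} predicts $M_z=2\exp(-\pi\epsilon^2E/4B)-1$. At energy $E_*$ the chirp saturates the spins with $\epsilon=0.9$, but it carries those with $\epsilon=1.1$ to $M_z\approx-0.29$. The same energy, differently arranged, makes the error as small as desired over the whole interval of scalings.

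\subsection{Near Inversion}

For $m=-0.99$ we obtain $E_*\approx8.33$, while $E_*=\infty$ for $m=-1$. The same divergence occurs for a single rf amplitude. Among constant flip angles in $[0,\pi]$, only $\pi$ requires unbounded energy in Problem \ref{prob:main}.

\subsection{Compensating a Given Pulse}

Take any pulse, of energy $E$, and let $m=M_z(T,\cdot,1-\delta)$ be the profile it produces on the weakest spins. Lemma \ref{lem:trace} below gives $E_*(m)\le E$. Hence, for each $\eta>0$, some pulse of no greater energy reproduces this profile on the entire ensemble with error at most $\eta$.

\section{Compensation}\label{sec:comp}

Dividing $\epsilon$ by $1-\delta$ and multiplying the pulse by the same factor, we assume in this section that $\epsilon\in[1,\epsilon_1]$, where $\epsilon_1=(1+\delta)/(1-\delta)$.

We first work with an idealized control. A \emph{train} is a finite list $(c_k,\kappa_k)_{k=1}^K$ with $c_k\in\mathbb C$ and $\kappa_k\ge0$. Its \emph{weight} is $\sum_k|c_k|^2$. It represents equally spaced impulses of amplitudes $c_k$, where the $k$th impulse has an extra phase proportional to $\kappa_k\epsilon^2$. Its linear response at $\xi\in\T$ is
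\begin{equation}\label{eq:h}
h(\xi,\epsilon)=\epsilon\sum_{k=1}^Kc_k\,e^{-i(\kappa_k\epsilon^2+k\xi)},
\end{equation}
and its propagator is
\begin{equation}\label{eq:W}
W(\xi,\epsilon,\Lambda)=R(w_K)\cdots R(w_1),\qquad
w_k=\epsilon c_k\exp\Big(-i\Big[\kappa_k\epsilon^2+k\xi+\Lambda\sum_{l<k}|c_l|^2\Big]\Big).
\end{equation}
The real parameter $\Lambda$ allows for a bounded phase drift that will appear in the physical pulse. There are three things to establish.
\begin{enumerate}
\item {\bf\em Equalization:} A train of weight at most one can have $|h|\approx1$ for all $\epsilon$ and most $\xi$.
\item {\bf\em Excitation:} Repeating such a train under a suitable envelope produces a given flip angle with the optimal weight.
\item {\bf\em Realization:} An ordinary pulse can imitate the result, including the phases $\kappa_k\epsilon^2$, with almost no additional energy.
\end{enumerate}

\subsection{Theoretical Preliminaries}

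The first lemma controls a propagator through the primitive of its input.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\|g\|_1,\|\tilde g\|_1\le\Gamma$, let $G(t)=\int_{-\infty}^tg$, and define $\tilde G$ likewise.
\begin{enumerate}[(a)]
\item With $\rho=\|G\|_\infty$, the first column of $U[g]$ satisfies
\[
|b-G(\infty)|\le2\Gamma(1+\Gamma)\rho^2,\qquad\Big|a-1+\int\bar gG\,dt\Big|\le2\Gamma^2(1+\Gamma)\rho^2 .
\]
\item $\|U[g]-U[\tilde g]\|\le\min\big\{\|g-\tilde g\|_1,\ (1+2\Gamma)\|G-\tilde G\|_\infty\big\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Integration by parts gives $b(t)=G(t)a(t)-\int_{-\infty}^tG\dot a$. Since $|a|\le1$ and $|\dot a|\le|g|$, we get $|b(t)|\le(1+\Gamma)\rho$, and therefore $\|\dot a\|_1\le\Gamma(1+\Gamma)\rho$. The same identity now yields $|b(t)-G(t)|\le2\rho\|\dot a\|_1$ for all $t$. This is the first bound in (a), and the second follows from $a=1-\int\bar gb$. For (b), the derivative of $\tilde U^{-1}U$ is $\tilde U^{-1}X(g-\tilde g)U$. Integrate it directly for the first bound and by parts for the second.
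\end{IEEEproof}

The next lemma is the inequality contained in the classical trace formula \cite{ft,epstein}. We include a proof because we also need it for negative values of $z=\epsilon^2$. For $\omega,z\in\mathbb C$, let $a(\omega,z)$ be the value at time $T$ of the first component of
\begin{equation}\label{eq:ab}
\dot a=-z\bar q\tilde b,\qquad\dot{\tilde b}=i\omega\tilde b+qa,\qquad a(0)=1,\quad\tilde b(0)=0 .
\end{equation}
This function is entire in both variables. For real $\omega$, the substitution $b=\epsilon e^{-i\omega t}\tilde b$ and (\ref{eq:spinor}) give $|a(\omega,\epsilon^2)|^2=(1+M_z(T,\omega,\epsilon))/2$, and Picard iteration gives
\begin{equation}\label{eq:growth}
|a(\omega,z)|^2\le\cosh^2\big(|z|^{1/2}\|q\|_1\big)\le\exp\sqrt{|z|TE}.
\end{equation}

\begin{lemma}[Trace Inequality]\label{lem:trace}
For real $z\ne0$, the function $H(\omega)=-z^{-1}\log|a(\omega,z)|^2$ is nonnegative on $\R$, and $\int_\R H\,d\omega\le\pi E/2$.
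\end{lemma}

\begin{IEEEproof}
From (\ref{eq:ab}), $\frac d{dt}(|a|^2+z|\tilde b|^2)=-2z\,\mathrm{Im}\,\omega\,|\tilde b|^2$. On $\mathrm{Im}\,\omega\ge0$ it follows that $|a|\le1$ if $z>0$ and $|a|\ge1$ if $z<0$. Thus $H\ge0$. The Poisson inequality for the bounded analytic function $a$, respectively $1/a$, gives
\[
\int_\R\frac{y^2}{\omega^2+y^2}H(\omega)\,d\omega\le\pi yH(iy),\qquad y>0 .
\]
At $\omega=iy$,
\[
a(t)=1-z\int_0^t\bar q(t_1)\int_0^{t_1}e^{-y(t_1-t_2)}q(t_2)a(t_2)\,dt_2\,dt_1 .
\]
Young's inequality shows that $\sup_t|a(t)-1|=O(1/y)$. Since $ye^{-yt}1_{t>0}$ is an approximate identity, $a(iy,z)=1-z\|q\|_2^2/y+o(1/y)$. Hence $\pi yH(iy)\to2\pi\|q\|_2^2=\pi E/2$, and monotone convergence completes the proof.
\end{IEEEproof}

For the rest of this section fix $\beta\in(0,1/4)$ and $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[\beta,1-\beta]$. Let $\psi$ be the Schwartz function with $\hat\psi=\phi$, and put $\mu=2\|\psi\|_2^2$. Note that $2\pi\|\psi\|_2^2\le1$.

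A weak pulse of shape $\psi$ tips the spins in its own band. Elsewhere its leading effect is a slowly decaying phase, the Bloch--Siegert shift. The next lemma is a version, with the dependence on the amplitude made explicit, of the computation in \cite[Sec.~3]{mtt}.

\begin{lemma}[Bloch--Siegert Shift]\label{lem:packet}
There is a bounded real function $\lambda$ such that, for $|w|\le1$ and $x\in\R$,
\begin{equation}\label{eq:packet}
U[w\psi e^{-ixt}]=D\big(|w|^2\lambda(x)\big)R\big(w\phi(x)\big)+O\big(|w|^3\br x^{-2}\big),
\end{equation}
and, for $y\in\R$ and integers $n_1\le n_2$,
\begin{equation}\label{eq:harmonic}
\sum_{n_1\le n<n_2}\lambda(y-n)=\mu\log\frac{\br{y-n_1}}{\br{y-n_2}}+O(1).
\end{equation}
The constants depend only on $\phi$.
\end{lemma}

\begin{IEEEproof}
Let $\Psi_x(t)=\int_{-\infty}^t\psi(t')e^{-ixt'}dt'$. Two integrations by parts give $\Psi_x(t)=i\psi(t)e^{-ixt}/x+O(x^{-2})$ for $|x|\ge1$, uniformly in $t$. In particular $\|\Psi_x\|_\infty=O(\br x^{-1})$. Put $Y(x)=\int\bar\psi e^{ixt}\Psi_x\,dt$ and $\lambda=2\,\mathrm{Im}\,Y$. Then $2\,\mathrm{Re}\,Y=|\Psi_x(\infty)|^2=\phi^2$, and $\lambda(x)=\mu/x+O(x^{-2})$ for $|x|\ge1$. By Lemma \ref{lem:avg}(a), the first column of the left side of (\ref{eq:packet}) is
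\[
\Big(1-\tfrac12|w|^2(\phi^2+i\lambda),\ \ w\phi\Big)'+O\big(|w|^3\br x^{-2}\big).
\]
Taylor expansion gives the same expression for $D(|w|^2\lambda)R(w\phi)$, which proves (\ref{eq:packet}). Finally, $\lambda(x)=\mu\log(\br x/\br{x-1})+O(\br x^{-2})$ on $\R$, and (\ref{eq:harmonic}) follows by telescoping.
\end{IEEEproof}

\subsection{Construction of the Pulse}

By Parseval's identity, the mean square of $h(\cdot,\epsilon)$ is $\epsilon^2$ times the weight. The response can therefore be equalized only if the surplus is sent to a small set of $\xi$. We arrange this with a finite analogue of a Nikodym set: a small set that contains a punctured line through most points.

\begin{proposition}[Equalization]\label{prop:code}
For every $\gamma\in(0,1)$ there is a train of weight at most one such that
\[
\max_{1\le\epsilon\le\epsilon_1}\big||h(\xi,\epsilon)|-1\big|<\gamma
\]
for all $\xi$ outside a subset of $\T$ of measure less than $\gamma$.
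\end{proposition}

\begin{IEEEproof}
\emph{(i)} The function $(1+|x|)^{-1/2}$ is even, convex on $(0,\infty)$, equal to one at zero, and tends to zero at infinity. By P\'olya's criterion \cite[Ch.~XV]{feller} it is the characteristic function of a probability measure. Its value at $x=\epsilon^2-1$ is $1/\epsilon$. That measure is a weak limit of uniform distributions on finite lists, and the characteristic functions then converge locally uniformly. Hence there are $n\ge2$ and real numbers $\kappa^{(r)}$, $r\in\Z_n$, such that, with
\[
\chi_r(\epsilon)=e^{-i\kappa^{(r)}(\epsilon^2-1)},\qquad f_l(\epsilon)=\frac1n\sum_{r\in\Z_n}\chi_r(\epsilon)e^{-2\pi irl/n},
\]
we have $\big|\epsilon|f_0(\epsilon)|-1\big|<\gamma/2$ on $[1,\epsilon_1]$. Adding a common constant to the $\kappa^{(r)}$ does not change $|f_0|$, so we may take them nonnegative. Note that $|f_l|\le1$ and $\chi_r=\sum_lf_le^{2\pi irl/n}$.

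\emph{(ii)} Let $e_1,\dots,e_d$ be the coordinate vectors. Given $\mathcal D\subset\Z_n^d$, let $\mathcal Y$ be the set of $y\notin\mathcal D$ for which there is a direction $j(y)$ with
\begin{equation}\label{eq:nikodym}
y+le_{j(y)}\in\mathcal D,\qquad l=1,\dots,n-1 .
\end{equation}
Put each point in $\mathcal D$ independently with probability $\gamma/4$. The $d$ punctured coordinate lines through $y$ are disjoint, so
\[
\Pr(y\notin\mathcal Y)\le\gamma/4+\big(1-(\gamma/4)^{n-1}\big)^d .
\]
For large $d$ this is less than $\gamma/2$. Fix such a $d$, and a set $\mathcal D$ for which $|\mathcal Y|>(1-\gamma/2)n^d$.

\emph{(iii)} Divide $\T^d$ into the cubes $Q_y=\frac{2\pi}n(y+[0,1)^d)$, and let $Q=\bigcup_{y\in\mathcal Y}Q_y$. For $y\in\mathcal Y$, let
\[
P_y(\zeta)=\sum_{|\mathbf k|_\infty\le N_0}\alpha_{y,\mathbf k}\,e^{-i\mathbf k\cdot\zeta}
\]
be the Fourier partial sum of the indicator of $Q_y$. Attach a phase to each term according to the residue of $k_{j(y)}$ modulo $n$:
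\begin{equation}\label{eq:sidebands}
h_y(\zeta,\epsilon)=\sum_{|\mathbf k|_\infty\le N_0}\alpha_{y,\mathbf k}\,\chi_{k_{j(y)}}(\epsilon)\,e^{-i\mathbf k\cdot\zeta}
=\sum_{l\in\Z_n}f_l(\epsilon)\,P_y\Big(\zeta-\frac{2\pi l}ne_{j(y)}\Big).
\end{equation}
As $N_0\to\infty$, the $l$th translate in (\ref{eq:sidebands}) converges in $L^2$ to the indicator of $Q_{y+le_{j(y)}}$. For $l\ne0$ this cube is disjoint from $Q$, by (\ref{eq:nikodym}). Thus $\max_\epsilon|h_y-f_01_{Q_y}|\to0$ in $L^2(Q)$.

For each $N_0$, choose $\mathbf k_y\in\Z^d$ so that the boxes $\mathbf k_y+[-N_0,N_0]^d$ are disjoint, and set
\[
\tilde h(\zeta,\epsilon)=\epsilon\sum_{y\in\mathcal Y}e^{-i\mathbf k_y\cdot\zeta}h_y(\zeta,\epsilon).
\]
The cubes are disjoint, so $\max_\epsilon\big||\tilde h|-\epsilon|f_0|\big|\to0$ in $L^2(Q)$. We may therefore fix $N_0$ so that the open set
\[
\mathcal O=\Big\{\zeta:\max_\epsilon\big||\tilde h(\zeta,\epsilon)|-1\big|<\gamma\Big\}
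\]
has measure greater than $1-\gamma$.

\emph{(iv)} Substitute $\zeta=(\xi,J\xi,\dots,J^{d-1}\xi)$ with $J$ a positive integer. The map $\mathbf k\mapsto k_1+Jk_2+\dots+J^{d-1}k_d$ is injective on any given finite set once $J$ is large. This has two consequences. First, the distribution of $\zeta$ converges weakly to the uniform measure on $\T^d$, so for large $J$ the set of $\xi$ with $\zeta\in\mathcal O$ has measure greater than $1-\gamma$. Second, distinct terms of $\tilde h$ have distinct frequencies in $\xi$. After a common shift of these frequencies, which preserves the modulus, $\tilde h$ has the form (\ref{eq:h}). The entries of the train are the pairs $(\alpha_{y,\mathbf k}e^{i\kappa},\kappa)$ with $\kappa=\kappa^{(k_{j(y)})}$, and zeros fill the unused positions. Its weight is $\sum_y\|P_y\|_2^2\le1$.
\end{IEEEproof}

We now repeat this train under the envelope of a pulse that is optimal for a single amplitude. Fix $\nu>0$ and put $s=(1-e^{-\nu})^{1/2}$.

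\begin{proposition}[Excitation]\label{prop:train}
Let $\Lambda_0>0$. For all large $N$ there are a train of weight less than $\nu$ and a set $\mathcal X\subset\T$ of measure at most $3\beta$, such that $\max_k|c_k|=O(1/N)$ and
\[
\big|\bb(W(\xi,\epsilon,\Lambda))-s\big|\le\beta\qquad\text{for }\xi\notin\mathcal X,\ \ 1\le\epsilon\le\epsilon_1,\ \ |\Lambda|\le\Lambda_0 .
\]
\end{proposition}

\begin{IEEEproof}
\emph{(i)} By Theorem \ref{thm:ist} in Appendix \ref{apdx:ist}, there is a Schwartz function $p$ with
\[
\bb(U[pe^{-ixt}])=s\phi(x),\qquad2\pi\|p\|_2^2=-\int_0^1\log(1-s^2\phi^2)\,dx<\nu .
\]
Let $F(\varrho,x)=\bb(U[\varrho pe^{-ixt}])$ for $0\le\varrho\le2$. Lemma \ref{lem:avg} gives $F(\varrho,x)=O(\br x^{-2})$ and $|F(\varrho,x)-s\phi(x)|\le|\varrho-1|\,\|p\|_1$. Hence there is $\gamma\in(0,\beta]$ such that
\begin{equation}\label{eq:Fsum}
\sum_{x\in y+\Z}|F(\varrho,x)-s\phi(x)|\le\beta/2\qquad\text{for }y\in\R,\ \ |\varrho-1|\le\gamma .
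\end{equation}
Let $(c^0_l,\kappa^0_l)_{l=1}^{K_0}$ be the train that Proposition \ref{prop:code} provides for this $\gamma$, and let $h$ be its linear response. Below, constants may depend on this train and on $p,\epsilon_1,\Lambda_0$, but not on $N,\xi,\epsilon,\Lambda$.

\emph{(ii)} Put $\Delta=2\pi/N$. The new train has the entries
\[
\big(\Delta\,p(n\Delta)\,e^{irn\Delta}c^0_l,\ \kappa^0_l\big),\qquad0\le r<N,\quad|n|\le N^2,\quad1\le l\le K_0,
\]
listed in the lexicographic order of $(r,n,l)$. Its amplitudes are $O(1/N)$. Its weight is at most $2\pi\Delta\sum_n|p(n\Delta)|^2$, which tends to $2\pi\|p\|_2^2<\nu$.

Call the entries with a common $r$ a \emph{burst}, and factor $W=W_{N-1}\cdots W_0$ accordingly. Each burst has weight $O(1/N)$. Let $y=K_0\xi/\Delta$, and let $x_r$ be the representative of $y-r$ modulo $N$ in $(-N/2,N/2]$. Let $\mathcal X$ consist of the exceptional set of Proposition \ref{prop:code}, together with those $\xi$ for which the fractional part of $y$ lies outside $[\beta,1-\beta]$. Its measure is at most $3\beta$. From now on $\xi\notin\mathcal X$.

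\emph{(iii)} Within a burst, the position of an entry in the list is $nK_0+l$ plus a constant. Also $e^{irn\Delta}e^{-inK_0\xi}=e^{-ix_rn\Delta}$. Discarding a common unimodular factor, we can therefore write
\[
\bb(W_r)=\bb(U[g_r\vartheta_r])
\]
with two step functions, defined as follows. Divide $[n\Delta,(n+1)\Delta)$ into $K_0$ equal parts. For $|n|\le N^2$, the function $g_r$ is constant on the $l$th part, with integral
\[
\Delta\,p(n\Delta)e^{-ix_rn\Delta}\cdot\epsilon c^0_le^{-i(\kappa^0_l\epsilon^2+l\xi)},
\]
and it vanishes elsewhere. The unimodular function $\vartheta_r$ carries the part of the phase $\Lambda\sum|c_k|^2$ that accumulates within the burst. Thus $\|g_r\|_1=O(1)$, while $\|\vartheta_r-1\|_\infty$ and the total variation of $\vartheta_r$ are $O(1/N)$. The primitive of $g_r$ is
\begin{equation}\label{eq:Gr}
G_r(t)=h(\xi,\epsilon)\sum_{|n|\le N^2,\ (n+1)\Delta\le t}\Delta\,p(n\Delta)e^{-ix_rn\Delta}+O(1/N),
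\end{equation}
and the error term is absent at $t=\infty$.

Since $|x_r\Delta|\le\pi$, we have $|1-e^{-ix_r\Delta}|\ge2|x_r|\Delta/\pi$. We also have $1/N\le\br{x_r}^{-1}$. One summation by parts in (\ref{eq:Gr}) gives $\|G_r\|_\infty=O(\br{x_r}^{-1})$. At $t=\infty$ we may extend the sum to all $n\in\Z$, with an error $O(N^{-2})$, and sum by parts twice. This gives $G_r(\infty)=O(\br{x_r}^{-2})$. Integration by parts shows that the primitive of $g_r\vartheta_r$ differs from $G_r$ by $O(\|G_r\|_\infty/N)$, so it obeys the same two bounds. By Lemma \ref{lem:avg}(a),
\begin{equation}\label{eq:tail}
\bb(W_r)=O(\br{x_r}^{-2}).
\end{equation}

\emph{(iv)} For $x_r$ in any fixed bounded set, (\ref{eq:Gr}) is a Riemann sum. The primitives of $g_r\vartheta_r$ and of $h(\xi,\epsilon)p(t)e^{-ix_rt}$ then differ by $o(1)$, uniformly in all variables. Lemma \ref{lem:avg}(b) gives $\bb(W_r)-F(|h|,x_r)\to0$. The $x_r$ are distinct points of $y+\Z$, so (\ref{eq:tail}) and the decay of $F$ imply that
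\[
\sum_r\big|\bb(W_r)-F(|h|,x_r)\big|\to0
\]
uniformly. With (\ref{eq:Fsum}), we obtain $\sum_r|\bb(W_r)-s\phi(x_r)|\le\beta$ for large $N$. Exactly one $x_r$ lies in $(0,1)$, and there $\phi=1$. At every other $x_r$ we have $\phi=0$. The claim now follows from (\ref{eq:triangle}).
\end{IEEEproof}

It remains to produce the phases $\kappa_k\epsilon^2$ physically. Each impulse of the train becomes a sweep of narrow packets across the band. The sweep moves upward on a coarse scale and downward on a fine scale, so that its own logarithmic phases cancel. A much weaker auxiliary sweep moves only upward and supplies the desired phase.

\begin{proposition}[Realization]\label{prop:real}
Let $I$ be a compact interval of positive length, and let $A'>0$. There is $q\in C_c^\infty(0,\infty)$, with $|q|\le A'$ and $2\pi\|q\|_2^2\le\nu|I|$, such that
\begin{enumerate}[(a)]
\item $\max_\epsilon\big|\bb(U[\epsilon qe^{-i\omega t}])-s\big|\le2\beta$ for all $\omega\in I$ outside a set of measure at most $10\beta|I|$;
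\item $\max_\epsilon\bb(U[\epsilon qe^{-i\omega t}])\le\beta$ for all $\omega\notin I$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The substitution $q(t)\mapsto\ell q(\ell t)e^{i\alpha t}$ reduces the statement to $I=[0,1]$.

\emph{(i)} The \emph{packet} on $[\alpha,\alpha+\ell)$ with amplitude $c$ and center $t_0$ is the function
\[
c\,\ell\,\psi(\ell(t-t_0))\,e^{i\alpha(t-t_0)}.
\]
Its squared $L^2$ norm is at most $|c|^2\ell/2\pi$. Its propagator at $(\omega,\epsilon)$ is the left side of (\ref{eq:packet}), with
\[
w=\epsilon c\,e^{-i\omega t_0},\qquad x=(\omega-\alpha)/\ell .
\]

For an integer $L\ge2$, divide $[0,1)$ into $L$ equal \emph{blocks}, and divide each block into $L$ equal \emph{tiles}. Number both the blocks and the tiles from left to right, starting at zero. Given a train, its $k$th \emph{sweep} is the following list of $S=L^2+L$ packets. Go through the blocks from left to right. In each block, first take one \emph{main} packet of amplitude $c_k$ on each tile, from right to left. Then take one \emph{auxiliary} packet on the whole block, of amplitude
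\[
c_k'=\Big(\frac{\kappa_k}{\mu\log L}\Big)^{1/2}.
\]
The packet in position $\sigma\in\{1,\dots,S\}$ of sweep $k$ is given the center $k\tau_\sigma$, where $\tau_\sigma=(KS+\sigma)\tau$ and $\tau>0$. If the sweeps are listed in the order $k=1,\dots,K$, each center exceeds the previous one by at least $\tau$. Let $V_k$ be the ordered product of the propagators of the packets in sweep $k$, with later packets on the left, and let $V=V_K\cdots V_1$.

\emph{(ii)} Call $\omega\in I$ \emph{regular} if $\omega$ and the fractional parts of $L\omega$ and $L^2\omega$ all lie in $[\beta,1-\beta]$. The other points of $I$ have measure at most $6\beta$. Let $\omega$ be regular, lying in block $j$ and tile $n_0$, and put $y=L^2\omega$. Summing over all main packets of a sweep, and over all auxiliary ones, (\ref{eq:harmonic}) gives
\begin{equation}\label{eq:all}
\Lambda_L(\omega):=\sum_{0\le n<L^2}\lambda(y-n)=O(1),\qquad\sum_{0\le n<L}\lambda(L\omega-n)=O(1).
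\end{equation}
The main packets that precede the one on tile $n_0$ have $0\le n<jL$ or $n_0<n<(j+1)L$. Their sum is
\begin{equation}\label{eq:mainbefore}
\sum\lambda(y-n)=\mu\log\frac{\br y\,\br{y-n_0-1}}{\br{y-jL}\,\br{y-(j+1)L}}+O(1)=O(1),
\end{equation}
because the factors in the numerator are comparable to $L^2$ and $1$, and both factors in the denominator are comparable to $L$. The auxiliary packets that precede it give
\begin{equation}\label{eq:auxbefore}
\sum_{0\le n<j}\lambda(L\omega-n)=\mu\log L+O(1).
\end{equation}
All these constants depend only on $\beta$ and $\phi$. We can therefore fix $\Lambda_0$, before choosing the train, so that $\epsilon_1^2|\Lambda_L(\omega)|\le\Lambda_0$ for all $L$ and all regular $\omega$. Take the train from Proposition \ref{prop:train} with this $\Lambda_0$.

\emph{(iii)} For large $N$, and then large $L$, all packets have $|w|\le1$. Replace each factor of $V_k$ by its approximation (\ref{eq:packet}). The values of $x$ are spaced by one among the main packets, and also among the auxiliary packets. The total error is thus $O(|c_k|^3+(c_k')^3)$. At a regular $\omega$, only two of the resulting rotations can differ from the identity. One belongs to the auxiliary packet on block $j$, and can be dropped at a cost $O(c_k')$. The other belongs to the main packet on tile $n_0$, and equals
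\[
R(\epsilon c_ke^{-ik\xi}),\qquad\xi=\omega\tau_\sigma,
\]
where $\sigma$ is the position of that tile. This position, and hence $\xi$, is the same in every sweep.

By (\ref{eq:mainbefore}) and (\ref{eq:auxbefore}), the diagonal factors that act before this rotation have total angle $\kappa_k\epsilon^2+O(|c_k|^2+(c_k')^2)$. By (\ref{eq:all}), all diagonal factors together have angle $\Lambda|c_k|^2+O((c_k')^2)$, where $\Lambda=\epsilon^2\Lambda_L(\omega)$. Using (\ref{eq:commute}) and $\|R(w)-R(w')\|\le|w-w'|$, we find
\[
V_k=D(\Lambda|c_k|^2)\,R\big(\epsilon c_ke^{-i(\kappa_k\epsilon^2+k\xi)}\big)+O(|c_k|^3+c_k').
\]
Multiplying the sweeps and moving the diagonal factors to the left gives exactly the phases in (\ref{eq:W}). Hence
\begin{equation}\label{eq:compare}
\big|\bb(V)-\bb(W(\xi,\epsilon,\Lambda))\big|\le C\Big(\nu\max_k|c_k|+\sum_kc_k'\Big),
\end{equation}
where $C$ depends only on $\beta,\phi,\epsilon_1$. For $\omega\notin I$, all rotations in (\ref{eq:packet}) are trivial, and $\bb(V)$ itself obeys the bound on the right of (\ref{eq:compare}).

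\emph{(iv)} We now choose the parameters in order. First fix $N$, and with it the train and the set $\mathcal X$, so that $C\nu\max_k|c_k|\le\beta/3$. As $L\to\infty$, each $c_k'$ tends to zero. Fix $L$ so that
\[
C\sum_kc_k'\le\beta/3,\qquad\sum_k\big(|c_k|^2+(c_k')^2\big)\le\nu,
\]
and so that every packet is bounded by $A'$. None of the estimates so far depends on $\tau$.

Multiply each packet by $\chi((t-t_0)/\tau)$, where $\chi\in C_c^\infty(-\frac12,\frac12)$, $0\le\chi\le1$, and $\chi=1$ near zero. Let $q$ be the sum of the truncated packets. Their supports are disjoint, lie in $(0,\infty)$, and occur in the listed order. Thus $|q|\le A'$ and $2\pi\|q\|_2^2\le\nu$. As $\tau\to\infty$, the truncation errors tend to zero in $L^1$. For large $\tau$, Lemma \ref{lem:avg}(b) therefore gives $\|U[\epsilon qe^{-i\omega t}]-V\|\le\beta/3$ for all $\omega$ and $\epsilon$. This proves (b).

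On each tile, $\xi=\omega\tau_\sigma$ winds around $\T$ at constant speed, and the number of turns tends to infinity with $\tau$. For large $\tau$, the set of $\omega\in I$ with $\xi\in\mathcal X$ thus has measure at most $4\beta$. At all remaining regular points, (a) follows from (\ref{eq:compare}) and Proposition \ref{prop:train}.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

\begin{theorem}[Energy of Compensation]\label{thm:energy}
Let $A,B>0$ and $0<\delta<1$. For every profile $m$, the value of Problem \ref{prob:main} satisfies
\[
\lim_{\eta\to0}E_\eta(m)=E_*(m)=\frac{2}{\pi(1-\delta)^2}\int_{-B}^B\log\frac2{1+m(\omega)}\,d\omega\ \in[0,\infty].
\]
If $E_*(m)$ is finite, then for every $\eta>0$ there is a smooth pulse of finite duration and amplitude at most $A$ with $\err\le\eta$ and $E\le E_*(m)$.
\end{theorem}

\begin{IEEEproof}
\emph{(i)} Lemma \ref{lem:trace} with $z=\epsilon^2$ shows that every pulse satisfies
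\begin{equation}\label{eq:lower}
E\ge\frac2{\pi\epsilon^2}\int_{-B}^B\log\frac2{1+M_z(T,\omega,\epsilon)}\,d\omega .
\end{equation}
Any sequence of pulses with $\err\to0$ has a subsequence along which $M_z(T,\cdot,1-\delta)\to m$ almost everywhere. Fatou's lemma gives $\liminf_{\eta\to0}E_\eta(m)\ge E_*(m)$. It remains to prove the last assertion of the theorem.

\emph{(ii)} Suppose that $\nu(\omega)=\log(2/(1+m(\omega)))$ is integrable. Divide $[-B,B]$ into $n$ equal intervals $I_j$, and let $\nu_j$ be the mean of $\nu$ on $I_j$. The resulting step functions converge to $\nu$ in $L^1$ as $n\to\infty$. The map $\nu\mapsto2e^{-\nu}-1$ is Lipschitz on $[0,\infty)$. We can therefore fix $n$ so that the step profile with values $m_j=2e^{-\nu_j}-1$ differs from $m$ by at most $\eta/2$ in the mean. Put $s_j=(1-e^{-\nu_j})^{1/2}$, so that $m_j=1-2s_j^2$.

\emph{(iii)} For each $j$ with $\nu_j>0$, apply Proposition \ref{prop:real} to $I_j$ and $\nu_j$, with $A'=(1-\delta)A/2$. When $\nu_j=0$, use the zero pulse. Play these pulses one after another, and divide the result by $1-\delta$ to undo the normalization of Section \ref{sec:comp}. The amplitude is at most $A$, and by (\ref{eq:spinor}),
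\[
E\le\frac4{(1-\delta)^2}\sum_j\frac{\nu_j|I_j|}{2\pi}=E_*(m).
\]

\emph{(iv)} Delaying a pulse does not change the value of $\bb$ for its propagator. By (\ref{eq:triangle}), the full propagator $U$ satisfies $|\bb(U)-s_j|\le(n+1)\beta$ for every $\epsilon$, on all of $I_j$ except a set of measure at most $10\beta|I_j|$. At such points $|M_z-m_j|\le4(n+1)\beta$, and elsewhere $|M_z-m_j|\le2$. Thus
\[
\err\le\eta/2+4(n+1)\beta+20\beta,
\]
which is at most $\eta$ when $\beta$ is small.
\end{IEEEproof}

\begin{remark}[Averaged Error]
The limit is the same if the maximum over $\epsilon$ in the error is replaced by the average, as in the cost functionals of \cite{ruthsli}. The upper bound is immediate. For the lower bound, pass to a subsequence that converges for almost every $(\omega,\epsilon)$, apply Fatou's lemma to (\ref{eq:lower}) for almost every $\epsilon$, and let $\epsilon\downarrow1-\delta$.
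\end{remark}

The construction obtains a phase of order $\log L$ for each unit of auxiliary energy, at the expense of a very long pulse. A logarithmic exchange between energy and duration also appears in the following bound, which applies to every pulse.

\begin{theorem}[Duration of Compensation]\label{thm:time}
Let $B>0$, $0<\delta<1$, and $m\equiv\cos\theta$ with $0<\theta\le\pi$. There is a constant $C_\delta$, depending only on $\delta$, such that every pulse with $E>0$ and $\err\le\eta<1$ satisfies
\[
\log\frac1\eta\le C_\delta\left[\log\frac1{\sin^2(\theta/2)}+\frac EB\log\Big(2+\frac{B^2T}E\Big)\right].
\]
\end{theorem}

\begin{IEEEproof}
\emph{(i)} For real $\omega$ define
\[
\Phi_\omega(z)=a(\omega,z)\overline{a(\omega,\bar z)}-\cos^2(\theta/2).
\]
This function is entire, $\Phi_\omega(0)=\sin^2(\theta/2)$, and $\log^+|\Phi_\omega(z)|=O(1+|z|^{1/2})$ by (\ref{eq:growth}). If an entire function $f$ has exponential type zero and $\int_\R\log^+|f(x)|\,(1+x^2)^{-1}dx<\infty$, then in both the upper and the lower half-plane $\log|f|$ is at most the Poisson integral of its boundary values \cite[Ch.~III]{koosis}. We apply this at the points of the unit circle and use the submean inequality at zero, to obtain
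\begin{equation}\label{eq:balayage}
\log\sin^2(\theta/2)\le\int_\R\mathcal K(x)\log|\Phi_\omega(x)|\,dx,
\end{equation}
where
\[
\mathcal K(x)=\frac1{\pi^2}\int_0^\pi\frac{\sin\alpha\,d\alpha}{1-2x\cos\alpha+x^2}=\frac1{\pi^2x}\log\Big|\frac{1+x}{1-x}\Big| .
\]
The kernel $\mathcal K$ is positive, even, integrable, and $O(x^{-2})$ for $|x|\ge2$.

\emph{(ii)} For $x\ge0$ we have $|\Phi_\omega(x)|\le1$. On $\mathcal J=[(1-\delta)^2,(1+\delta)^2]$ we have $|\Phi_\omega|\le\eta(\omega)$, where $\eta(\omega)=\max_\epsilon|M_z(T,\omega,\epsilon)-\cos\theta|$. For $x>0$, Lemma \ref{lem:trace} gives $|a(\omega,-x)|\ge1$, so $0<\Phi_\omega(-x)\le|a(\omega,-x)|^2$. The same lemma and (\ref{eq:growth}) yield
\[
\frac1{2B}\int_{-B}^B\log|a(\omega,-x)|^2\,d\omega\le\min\Big\{\frac{\pi xE}{4B},\sqrt{xTE}\Big\}.
\]

\emph{(iii)} Average (\ref{eq:balayage}) over $\omega\in[-B,B]$, and apply Jensen's inequality to $\log\eta(\omega)$. This gives
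\[
\log\sin^2(\theta/2)\le\Big(\int_{\mathcal J}\mathcal K\Big)\log\eta+\int_0^\infty\mathcal K(x)\min\Big\{\frac{\pi xE}{4B},\sqrt{xTE}\Big\}\,dx .
\]
Split the last integral at $x_0=2+B^2T/E$. The part below $x_0$ is $O((E/B)\log x_0)$, and the part above is $O(\sqrt{TE/x_0})=O(E/B)$. Dividing by $\int_{\mathcal J}\mathcal K>0$ proves the theorem.
\end{IEEEproof}

\begin{remark}[Fixed Horizons]
The right side in Theorem \ref{thm:time} increases with $E$. If $E\le E_1$, it follows that $T\ge c\,\eta^{-B/(C_\delta E_1)}$ for small $\eta$, with $c>0$ independent of $\eta$. If instead $T$ is fixed, the energy must grow at least in proportion to $\log(1/\eta)$. Thus on every fixed horizon the cost of a constant nonzero flip angle diverges as $\eta\to0$, although with free duration it stays bounded for all $\theta<\pi$.
\end{remark}

\section{Conclusion}

We have determined the energy needed to make a flip-angle profile insensitive to the rf amplitude over a whole interval, when the duration is free and the error is averaged over frequency. It is the energy that the weakest spins need on their own. The surplus drive of the other spins can be confined to a set of frequencies of arbitrarily small measure, and the phases that direct it there can be generated at vanishing cost.

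The result is a fundamental limit, and the pulses in its proof are far too long for experimental use. We have not matched the duration bound of Theorem \ref{thm:time} with an upper bound. Our construction also leaves the transverse phase uncontrolled and sacrifices a small set of frequencies. Whether the same energy suffices when the whole magnetization vector must be independent of $\epsilon$, or when the error for a continuous profile must be small at every frequency, remains open.

\appendices

\section{The Spinor Form of the Bloch Equations}\label{apdx:spinor}

With the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, the solution of (\ref{eq:bloch}) is $M_\alpha=\Psi^*\sigma_\alpha\Psi$, where
\[
\dot\Psi=-\frac i2\big(\omega\sigma_z+\epsilon u\sigma_y+\epsilon v\sigma_x\big)\Psi,\qquad\Psi(0)=(1\ 0)' .
\]
The off-diagonal part of the generator is $X(\epsilon q)$ with $q=(u-iv)/2$. Writing $\Psi=D(\omega t)(a\ b)'$ removes the diagonal part and leaves the generator $X(\epsilon qe^{-i\omega t})$. Since $M_z=|a|^2-|b|^2=1-2|b|^2$, equation (\ref{eq:spinor}) follows.

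\section{The Inverse Scattering Theorem}\label{apdx:ist}

We use the solvability of the inverse problem for the focusing Zakharov--Shabat system with no bound states, together with its first trace identity. In our normalization the statement is as follows. Its use for pulse design is developed in \cite{epstein}.

\begin{theorem}[{Inverse Scattering \cite[Part One, Chs.~I--II]{ft}}]\label{thm:ist}
Let $f\in C_c^\infty(\R)$ satisfy $\max|f|<1$. There is a Schwartz function $p$ such that
\[
\bb\big(U[pe^{-ixt}]\big)=|f(x)|\quad\text{for all }x\in\R,\qquad2\pi\|p\|_2^2=-\int_\R\log\big(1-|f(x)|^2\big)\,dx .
\]
\end{theorem}

\end{document}
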